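# Decentralized general convex optimization is as hard as polling

Claude

*Autonomous unpublished manuscript*

**Abstract—** **This paper determines the cost of minimizing an average of $N$ smooth convex functions stored across a network. The result holds for every directed network and every price list for joint computation and communication steps. Let $M(\delta)$ be the price that a well-chosen node must pay to estimate, by polling the network, the mean of $N$ numbers to relative error $\delta$. We prove that, for small $\epsilon$ and up to powers of $\log N$, the optimal price of an $\epsilon$-accurate solution is $\sup_\delta\delta M(\delta)\cdot\sqrt{LR^2/\epsilon}$. A single multilevel variance-reduced method attains this bound. The matching lower bound, in the standard span model, turns any obstruction to polling into a hard convex instance. As a consequence, we obtain the optimal iteration complexity on each directed graph and the local sample size at which it becomes topology-independent.**

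## I. Introduction

When a dataset is spread over many machines, the cost of training depends on how the machines are connected and on which resource is scarce. That resource may be time, messages, gradient evaluations, or access to a shared radio channel. A basic question in decentralized optimization is how the network enters this cost, and when it stops mattering.

Xin, Das, Kar, and Khan [1] studied this question for general convex problems on directed graphs with $n$ nodes and $m$ samples per node. Let $L$ be the smoothness constant, $R$ the initial distance to a minimizer, and $1-\lambda$ the spectral gap. Apart from an initial-gradient term, they showed that **GT-SAGA** reaches accuracy $\epsilon$ in

$$\mathcal O\Big(\max\Big\{\frac{m^{1/2}}{(1-\lambda)^{3/4}},\frac1{(1-\lambda)^2},\frac{m^{2/3}}{n^{1/3}}\Big\}\frac{LR^2}{\epsilon}\Big)$$

iterations. This bound is topology-independent once $m\gtrsim n^2(1-\lambda)^{-9/2}$. That is a sufficient condition for one algorithm and one resource. It leaves open what the best algorithm can do on a given network.

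We answer this question for all networks and price lists at once, by showing that convex optimization is equivalent to a scalar estimation problem. In a *poll*, one node sends out a question, some samples answer with a number, and the node estimates the mean of all $N$ numbers. Our contributions are the following.

(i) We give an accelerated method, **POLL-VR**, that uses the network only through polls. It needs a poll of relative error $\delta$ in only an $\mathcal O(\delta)$ fraction of its iterations.

(ii) We prove that **POLL-VR** is optimal up to powers of $\log N$ on every architecture. The lower bound allows adaptive, fully peer-to-peer span algorithms with messages of unlimited size.

(iii) We show that the optimal number of iterations in the model of [1] is $\widetilde\Theta\big((\rho+\sqrt{m/n})\sqrt{LR^2/\epsilon}\big)$, where $\rho$ is an explicit radius of the given directed graph. We also show that on directed networks, lower bounds obtained from cuts can miss the true cost by a power of $N$.

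**Related Work:** On a single machine, the gradient complexity of convex finite sums is known up to logarithms [2], [3]. Gradient sliding [4] treats two terms whose gradients have different prices. Lower bounds on communication rounds go back to [5], [6], and accelerated decentralized finite-sum methods with accompanying optimality results appear in [7]–[9]. These results concern worst-case graphs with a given spectral gap or diameter. Upper bounds on the number of messages are given in [10], [11]. For stochastic gradient oracles, rather than finite sums, general dependency graphs and heterogeneous networks are treated in [12]–[14]. We know of no earlier characterization for arbitrary architectures.

Our algorithm combines the negative momentum of Katyusha [3] in its loopless form [15], nested reference points [16], and randomized multilevel debiasing [17], [18]. Our hard instances extend Nesterov's chain [19]. Spreading a hidden direction over many components is used in [20], and a chain with mutually orthogonal branches is used for minimax problems in [21]. Here the branches are arbitrary non-orthogonal vectors supplied by duality, and we must also control where in the network they are discovered.

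**Notation:** We write $[N]=\{1,\dots,N\}$ and $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide universal constants, and a tilde hides powers of $\log N$. Throughout,

$$S:=\sqrt{LR^2/\epsilon},\qquad \Lambda:=\lceil\log_2N\rceil+5 .$$

Section II defines architectures and polls. Section III presents the algorithm and the main results, Section IV contains the proofs, and Section V concludes.

## II. Problem Formulation

Let $\mathcal V$ be a finite set of nodes. There are $N$ functions $f_j:\mathbb R^p\to\mathbb R$, called samples, and sample $j$ is stored at its *host* $h(j)\in\mathcal V$. A node may host any number of samples, including none. The goal is to solve

$$\min_{x\in\mathbb R^p}F(x):=\frac1N\sum_{j=1}^Nf_j(x).$$

**Architectures.** An *action* is a pair $(B,E)$, where $B\subseteq[N]$ is a set of samples to be evaluated and $E\subseteq\mathcal V\times\mathcal V$ is a set of directed links to be used. An *architecture* assigns to every action a price in $[0,\infty]$, where an infinite price forbids the action. We impose no structure on these prices. A *schedule* is a finite sequence of actions, and its price is the sum of theirs.

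For example, the iteration count of [1] corresponds to charging $1$ for evaluating at most one sample per node and using the links of a graph $\mathcal G$. Charging $|E|$ counts messages, and charging $|B|$ counts gradients. Interference rules, restricted client cohorts, and weighted combinations of resources are also architectures.

**Algorithms.** We use the span model, as in [6], [7]. Each node has a memory, which is a subspace of $\mathbb R^p$ and is initially $\{0\}$. An action $(B,E)$ has two phases.

1. For each $j\in B$, the host picks a point $x$ in the memory it had before the action and adds $\nabla f_j(x)$ to its memory.
2. Simultaneously for all $(a,b)\in E$, the memory of $a$ is added to that of $b$.

The output is a point in the sum of all memories. All choices may be adaptive and randomized.

**Polls.** A schedule *conveys* $a$ to $b$ if $a=b$, or if some directed path from $a$ to $b$ has its successive links in actions of strictly increasing index. A schedule $\sigma_1,\dots,\sigma_K$ *polls sample $j$ from $a$ to $b$* if, for some $k$,

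- $\sigma_1,\dots,\sigma_{k-1}$ conveys $a$ to $h(j)$,
- $\sigma_k$ evaluates $j$, and
- $\sigma_k,\dots,\sigma_K$ conveys $h(j)$ to $b$.

Let $\pi_o(B)$ be the least price of a schedule that polls every $j\in B$ from $o$ to $o$. Concatenating schedules shows that $\pi_o(B\cup B')\le\pi_o(B)+\pi_o(B')$.

A random weight vector $\omega\in\mathbb R^N$ is *$\delta$-accurate* if

$$\mathbb E\Big(\sum_j\omega_jg_j-\frac1N\sum_jg_j\Big)^2\le\frac{\delta^2}N\sum_jg_j^2\qquad\forall g\in\mathbb R^N.\tag{1}$$

Applied to each coordinate, (1) extends to vector-valued $g_j$. Let $M_o(\delta)$ be the least $M$ for which some $\delta$-accurate $\omega$ satisfies $\pi_o(\operatorname{supp}\omega)\le M$ almost surely. The *polling number* of the architecture is

$$\Xi:=\min_{o\in\mathcal V}\ \sup_{\frac1{4\sqrt N}\le\delta\le1}\delta\,M_o(\delta).\tag{2}$$

Its definition involves no objective function, dimension, or target accuracy.

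## III. POLL-VR Algorithm and Main Results

Fix a root $o$ that attains the minimum in (2), and let $H$ be the least integer with $2^H\ge2\sqrt N$. The root keeps reference points $w_1,\dots,w_H$ and estimates $s_r$ of $\nabla F(w_r)$. It uses the estimators

$$G_r(x):=s_{r+1}+\sum_j\omega_j\big(\nabla f_j(x)-\nabla f_j(w_{r+1})\big)\quad(0\le r<H),\qquad G_H(x):=\nabla F(x).$$

Each call of $G_r$ draws fresh $2^{-r}$-accurate weights of price at most $M_o(2^{-r})$. For $r=0$ we take $\omega=0$, so that $G_0=s_1$. All random draws are independent of each other and of the data, so the nodes can generate the schedule from a shared seed.

---

**Algorithm 1** **POLL-VR** at the root $o$

**Require:** $y^0=z^0=0$; $w_r=0$ and $s_r=\nabla F(0)$ for $r\in[H]$; $A_0=1/L$; $\kappa=1+H/2$.

**For** $k=0,1,\dots$, as long as $A_k<\kappa R^2/\epsilon$:

1. Set $\gamma_k=\min\{2^{-H-1},(8000LA_k)^{-1/2}\}$, $A_{k+1}=A_k/(1-\gamma_k)$, and $\eta_k=\gamma_k^2A_{k+1}$.
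2. Set $\tau=\kappa\gamma_k$, $\theta_r=(2^{-r}-\gamma_k)/2$ for $r\in[H]$, and $\theta_0=1-\tau-\sum_{r\ge1}\theta_r$.
3. Set $x^k=\tau z^k+\theta_0y^k+\sum_{r\ge1}\theta_rw_r$.
4. Draw $\nu\in\{0,\dots,H\}$ with $\mathbb P(\nu=r)=2^{-r}$ for $r\ge1$. If $\nu=0$, set $g^k=s_1$. Otherwise set $g^k=s_1+2^\nu\big(G_\nu(x^k)-G_{\nu-1}(x^k)\big)$.
5. Set $y^{k+1}=x^k-\eta_kg^k$ and $z^{k+1}=z^k-(\eta_k/\tau)g^k$.
6. Draw $\nu'\in\{0,\dots,H\}$ with $\mathbb P(\nu'\ge r)=2^{-r}$. For $r=\nu'$ down to $1$, set $w_r\leftarrow y^k$ and then $s_r\leftarrow G_r(w_r)$.

**Output** $\widehat x=\big(y^K+\frac12\sum_rw_r\big)/\kappa$, where $K$ is the number of iterations.

---

**Assumption 1.** *Each $f_j$ is convex and $L$-smooth, and $F$ attains its minimum $F^*$ at a point $x^*$ with $\|x^*\|\le R$.*

**Assumption 2.** *Some node $o$ has $\pi_o([N])<\infty$.*

**Theorem 1.** *Consider any architecture that satisfies Assumption 2, and let $S\ge2000\Lambda\sqrt N$.*

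*(a) Under Assumption 1,* **POLL-VR** *achieves $\mathbb E[F(\widehat x)-F^*]\le\epsilon$ at an expected price $\lesssim\Lambda^{3/2}\,\Xi S$. Each use of a link carries at most two vectors.*

*(b) There are quadratic samples satisfying Assumption 1 on which every execution whose output has gap at most $2\epsilon$ has price $\gtrsim\Lambda^{-2}\,\Xi S$.*

*Consequently, the optimal worst-case expected price of reaching expected gap $\epsilon$ is*

$$\widetilde\Theta\Big(\Xi\,\sqrt{LR^2/\epsilon}\Big).$$

We next evaluate $\Xi$ in three settings. In the first two, $\mathcal G$ is a strongly connected directed graph with $n\ge2$ nodes and $m$ samples per node. Let $\phi_o(r)$ be the fraction of nodes $i$ with $\operatorname{dist}(o,i)+\operatorname{dist}(i,o)\ge r$, and define

$$\rho(\mathcal G):=\min_o\ \max_{r>0}\ r\sqrt{\phi_o(r)}.$$

**Corollary 1 (Iterations).** *If an iteration consists of at most one sample gradient per node and one exchange over $\mathcal G$, then $\Xi\asymp\rho(\mathcal G)+\sqrt{m/n}$.*

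**Corollary 2 (Messages).** *If the price is the number of messages sent over links of $\mathcal G$, then $\sqrt n\lesssim\Xi\lesssim\sqrt{n\operatorname{diam}(\mathcal G)}$. On the $\sqrt n\times\sqrt n$ torus whose links point only east and north, $\Xi\asymp\sqrt n$.*

**Corollary 3 (Cuts do not suffice).** *For infinitely many $N$, there is a directed network with per-message link prices such that:*

- *$\Xi\gtrsim N^{1/2}$;*
- *some fractional link loads of total price $\lesssim N^{1/4}S$ put, for every $s\ge1$, a load of at least $S\sqrt{s/N}$ across every directed cut with at least $s$ samples on each side.*

These results have the following consequences.

- **Topology independence.** Up to logarithms, the optimal iteration complexity on $\mathcal G$ equals the communication-free value $\sqrt{m/n}\,S$ if and only if $m\gtrsim n\rho(\mathcal G)^2$. Under the weight assumption of [1], $\rho\le2\operatorname{diam}(\mathcal G)\lesssim(1-\lambda)^{-1}\log n$.
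- **Instance optimality.** The radius $\rho$ can be far smaller than the diameter. A clique with an attached path of $n^{1/3}$ nodes has $\rho=\mathcal O(1)$.
- **Sparse networks.** A one-way torus needs no more messages than the complete graph, up to logarithms. An accelerated method in which every node transmits in each of $S$ iterations sends about $\sqrt n$ times as many.
- **The need for a new lower bound.** Two nodes with $s$ and $N-s\ge s$ samples have $\Xi\le2\sqrt{s/N}$ for messages, because the smaller node can be ignored when $\delta\ge\sqrt{s/N}$. A two-party argument can therefore force only about $S\sqrt{s/N}$ messages across a cut. By Corollary 3, all such constraints together cannot yield Theorem 1(b).

## IV. Complexity Analysis

Subsections A and B analyze the algorithm. Subsections C–E construct the hard instances.

### A. Polls and Multilevel Variance Reduction

**Lemma 1.** *(a) For any $x$ in its memory, the root can obtain $\sum_j\omega_j\nabla f_j(x)$ at price $\pi_o(\operatorname{supp}\omega)$, with at most two vectors per use of a link.*

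*(b) If $\omega$ is $\delta$-accurate and $\emptyset\ne A\subseteq[N]$, then $\mathbb P(\operatorname{supp}\omega\cap A=\emptyset)\le\delta^2N/|A|$.*

*(c) We have $\pi_o([N])\le\Lambda2^H\Xi$.*

*Proof:* (a) Run a cheapest polling schedule, and let every node that holds $x$ forward it on every link used. Consider each node and time from which the remaining schedule conveys that node to $o$. For each such pair, fix one move, either waiting or using one link, that preserves this property. The weighted gradients follow these moves and are added whenever they meet.

(b) Apply (1) to the indicator of $A$. On the stated event the error equals $|A|/N$.

(c) By (b), $2^{-H}$-accurate weights miss any given sample with probability at most $1/4$. Hence $\Lambda$ independent draws cover $[N]$ with positive probability, and $\pi_o([N])\le\Lambda M_o(2^{-H})$. Since $2^{-H}>1/(4\sqrt N)$, the claim follows from (2). □

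The weights in (1) may be biased, and the estimates $s_r$ are reused for many iterations. The next lemma shows that step 4 removes both sources of bias at a small cost in variance. Here $w_r$ and $s_r$ denote their values at the start of iteration $k$.

**Lemma 2 (Variance Bound).** *Given the history before iteration $k$, the mean of $g^k$ is $\nabla F(x^k)$. Moreover,*

$$\mathbb E\|g^k-\nabla F(x^k)\|^2\le840L\sum_{r=1}^H2^{-r}\,\mathbb E\,D_F(w_r,x^k).$$

*Proof:* The conditional mean of $g^k$ telescopes from $G_0=s_1$ to $G_H(x^k)=\nabla F(x^k)$.

Write $\|\cdot\|_2$ for the root mean square of a random vector, and define

$$\sigma_r^2:=\mathbb E\,\frac1N\sum_j\|\nabla f_j(x^k)-\nabla f_j(w_r)\|^2\le2L\,\mathbb E\,D_F(w_r,x^k).$$

The inequality is the standard bound for smooth convex functions [19, Theorem 2.1.5].

For $l<H$, let $e_l=s_l-s_{l+1}-\nabla F(w_l)+\nabla F(w_{l+1})$, which is initially zero. The variables $w_l,w_{l+1},s_l,s_{l+1}$ change only in iterations with $\nu'\ge l$. Condition on the whole sequence of draws $\nu'$. Then $e_l$ is the error of the poll made at the last such iteration, whose weights are independent of $(w_l,w_{l+1})$. By (1) and the triangle inequality, $\|e_l\|_2\le2^{-l}(\sigma_l+\sigma_{l+1})$.

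Since $s_H=\nabla F(w_H)$, we obtain for $r<H$

$$\|G_r(x^k)-\nabla F(x^k)\|_2\le2^{-r}\sigma_{r+1}+\sum_{l=r+1}^{H-1}\|e_l\|_2\le3\sum_{l>r}2^{-l}\sigma_l .$$

For $r=H$ the left side is zero. Because $s_1$ is determined by the history,

$$\mathbb E\|g^k-\nabla F(x^k)\|^2\le\mathbb E\|g^k-s_1\|^2=\sum_{r=1}^H2^r\|G_r(x^k)-G_{r-1}(x^k)\|_2^2\le36\sum_{r=1}^H\Big(\sum_{l\ge r}2^{\frac{r-l}2}\,2^{-\frac l2}\sigma_l\Big)^2 .$$

By Young's convolution inequality, the last expression is at most $36(1-2^{-1/2})^{-2}\sum_l2^{-l}\sigma_l^2\le420\sum_l2^{-l}\sigma_l^2$. □

### B. Descent Inequality with Convexity

Let $U_k:=F(y^k)-F^*+\frac12\sum_r\big(F(w_r)-F^*\big)$, evaluated at the start of iteration $k$.

**Lemma 3 (Convex Descent).** *The sequence $\mathbb E\big[A_kU_k+\frac{\kappa^2}2\|z^k-x^*\|^2\big]$ is nonincreasing.*

*Proof:* From $\gamma_k\le2^{-H-1}\le\frac14$ we get

$$\eta_k\le\frac1{6000L},\qquad\theta_r\ge\frac{2^{-r}}4\ \ (r\ge1),\qquad\theta_0=1-\gamma_k-\frac12\sum_{r=1}^H2^{-r}\ge0 .$$

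Condition on the history. Write $d=\nabla F(x^k)$, and let $V$ be the conditional variance of $g^k$. Smoothness and step 5 give

$$\mathbb E F(y^{k+1})\le F(x^k)-\eta_k\|d\|^2+\tfrac{\eta_k}2(\|d\|^2+V),$$

$$\tfrac{\tau^2}{2\eta_k}\mathbb E\|z^{k+1}-x^*\|^2=\tfrac{\tau^2}{2\eta_k}\|z^k-x^*\|^2+\tau\langle d,x^*-z^k\rangle+\tfrac{\eta_k}2(\|d\|^2+V).$$

By step 3 and convexity,

$$F(x^k)+\tau\langle d,x^*-z^k\rangle\le\tau F^*+\theta_0F(y^k)+\sum_{r\ge1}\theta_r\big(F(w_r)-D_F(w_r,x^k)\big).$$

We add these three relations and take full expectations. The terms in $\|d\|^2$ cancel. By Lemma 2, $\eta_k\mathbb EV\le\sum_{r\ge1}\theta_r\mathbb ED_F(w_r,x^k)$, so the variance is absorbed.

Step 6 replaces $w_r$ by $y^k$ with probability $2^{-r}$. Moreover,

$$\theta_0+\tfrac12\textstyle\sum_r2^{-r}=1-\gamma_k,\qquad\theta_r+\tfrac12(1-2^{-r})=\tfrac12(1-\gamma_k).$$

It follows that

$$\mathbb E\Big[U_{k+1}+\tfrac{\tau^2}{2\eta_k}\|z^{k+1}-x^*\|^2\Big]\le\mathbb E\Big[(1-\gamma_k)U_k+\tfrac{\tau^2}{2\eta_k}\|z^k-x^*\|^2\Big].$$

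Multiply by $A_{k+1}$ and use $A_{k+1}\tau^2/\eta_k=\kappa^2$. □

### C. Auxiliary Results

We now turn to the lower bound. The first step is to find a node that is close to most of the data. Let $d(j,j')$ be the least price of a schedule that conveys $h(j)$ to $h(j')$. It is finite by Assumption 2 and satisfies the triangle inequality. Define

$$\Delta:=\max_{|A|,|A'|\ge N/5}\ \ \min_{j\in A,\ j'\in A'}d(j,j').$$

The next proof is a standard way of extracting an expander; see [22].

**Lemma 4 (Core).** *There are a sample $j^\circ$ and a set $\mathcal C$ of more than $N/2$ samples such that $d(j^\circ,j)\le\Lambda\Delta$ and $d(j,j^\circ)\le\Lambda\Delta$ for all $j\in\mathcal C$.*

*Proof:* Let $\mathcal N(X)\supseteq X$ be the set of samples $j'$ with $d(j,j')\le\Delta$ for some $j\in X$. By the definition of $\Delta$,

$$|X|\ge N/5\quad\Longrightarrow\quad|\mathcal N(X)|>4N/5.\tag{3}$$

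Let $X$ be a largest set, possibly empty, with $|X|<N/5$ and $|\mathcal N(X)|\le2|X|$. Suppose that a nonempty set $Y$, disjoint from $X$, has $|Y|<N/5$ and $|\mathcal N(Y)\setminus X|\le2|Y|$. Then $|\mathcal N(X\cup Y)|\le2|X\cup Y|<4N/5$. By (3), $|X\cup Y|<N/5$, which contradicts the choice of $X$.

Starting from any sample outside $X$, the map $Y\mapsto\mathcal N(Y)\setminus X$ therefore at least doubles $|Y|$ until $|Y|\ge N/5$. By (3), that sample reaches more than $4N/5$ samples within price $\Lambda\Delta$.

Reversing all directions gives a second exceptional set $X'$ with $|X'|<N/5$. Choose $j^\circ\notin X\cup X'$, and let $\mathcal C$ be the intersection of the two sets of more than $4N/5$ samples. □

The second step converts the absence of a cheap poll into a geometric obstruction. A *layer of strength $\delta$* consists of a Euclidean space $\mathcal H$, a unit vector $u\in\mathcal H$, and vectors $v_1,\dots,v_N\in\mathcal H$ with

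$$\|v_j\|\le1,\qquad\frac1N\sum_jv_jv_j^\top\succeq\delta^2uu^\top .$$

We write $P_B$ for the orthogonal projector onto $\operatorname{span}\{v_j:j\in B\}$.

**Lemma 5 (Duality).** *Let $o$ be any node, let $\frac1{4\sqrt N}\le\delta\le1$, and suppose that $M_o(\delta)>0$. Let $\mathcal B$ be a family of subsets of $[N]$ such that every union of at most $\Lambda$ members has $\pi_o<M_o(\delta)$. Then some layer of strength $\delta$ satisfies $\|P_Bu\|^2\le\frac12$ for all $B\in\mathcal B$.*

*Proof:* Consider the convex hull of the matrices $(\omega-\mathbf 1/N)(\omega-\mathbf 1/N)^\top$ with $\pi_o(\operatorname{supp}\omega)<M_o(\delta)$. By the definition of $M_o(\delta)$, this hull is disjoint from the convex set $\{X:X\preceq\delta^2I/N\}$.

Hence some symmetric $\Gamma\ne0$ satisfies $\langle\Gamma,X\rangle\le\langle\Gamma,Y\rangle$ for all $X\preceq\delta^2I/N$ and all $Y$ in the hull. This forces $\Gamma\succeq0$. Scale $\Gamma$ to have trace $N$, and write it as the Gram matrix of vectors $g_1,\dots,g_N$ with mean $\bar g$. Taking $X=\delta^2I/N$, we obtain

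$$\frac1N\sum_j\|g_j\|^2=1,\qquad\operatorname{dist}\big(\bar g,\operatorname{span}\{g_j:j\in B\}\big)\ge\delta\quad\text{whenever }\pi_o(B)<M_o(\delta).\tag{4}$$

We now make this distance large relative to $\|\bar g\|$. Suppose the span of some $B\in\mathcal B$ captures more than half of $\|\bar g\|^2$. Then we project all the $g_j$ onto the orthogonal complement of that span, and repeat.

After $i\le\Lambda$ steps, the current vectors are the original ones projected away from the span of a union of $i$ members of $\mathcal B$. By (4), $\delta^2\le\|\bar g\|^2\le2^{-i}$. Since $2^{-\Lambda}<\delta^2$, the process stops with $i<\Lambda$.

For the final vectors, set $u=\bar g/\|\bar g\|$ and $v_j=g_j/\|g_j\|$, with $v_j=0$ if $g_j=0$. The stopping rule gives $\|P_Bu\|^2\le\frac12$. For every $y$, the Cauchy–Schwarz inequality gives

$$\delta^2\langle u,y\rangle^2\le\langle\bar g,y\rangle^2\le\frac1N\sum_j\|g_j\|^2\cdot\frac1N\sum_j\langle v_j,y\rangle^2\le\frac1N\sum_j\langle v_j,y\rangle^2.\qquad\square$$

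### D. From Layers to Convex Functions

Let $(\mathcal H_t,u^t,(v_j^t)_j)$, $t=1,\dots,T$, be layers of strength $\alpha\le1$. Define

$$\mathcal X_t=\mathcal H_1\otimes\dots\otimes\mathcal H_t,\qquad\zeta_t=u^1\otimes\dots\otimes u^t,$$

with $\mathcal X_0=\mathbb R$ and $\zeta_0=1$. Let $C_j^t:\mathcal X_t\to\mathcal X_{t-1}$ be the linear map $\xi\otimes y\mapsto\langle v_j^t,y\rangle\xi$, which has norm at most $1$. For $x=(x_0,\dots,x_T)\in\bigoplus_t\mathcal X_t$, define

$$f_j(x)=\frac L{12}\Big[\alpha^2(x_0-a)^2+\sum_{t=1}^T\big\|C_j^t(x_t-x_{t-1}\otimes u^t)\big\|^2+\mu\|x\|^2\Big],\tag{5}$$

where $a=R/\sqrt{T+1}$ and $\mu=\alpha^2/(8(T+1)^2)$.

**Lemma 6.** *The functions (5) satisfy Assumption 1. If $T+1\le\alpha S/14$ and*

$$|\langle x_T,\zeta_T\rangle|\le\frac{\|x_T\|}{4\sqrt{T+1}},\tag{6}$$

*then $F(x)-F^*>2\epsilon$.*

*Proof:* Each $f_j$ is a convex quadratic whose Hessian is at most $\frac L6(1+4+1)I$.

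The point $\tilde x=(a\zeta_t)_t$ has norm $R$ and $F(\tilde x)=L\mu R^2/12$. Since $F(x)\ge L\mu\|x\|^2/12$, the minimizer has norm at most $R$. The same bound gives $F(x)\ge4F(\tilde x)$ when $\|x\|\ge2R$.

Now let $\|x\|<2R$, and put $\beta_t=\langle x_t,\zeta_t\rangle$. By (6), $|\beta_T|\le a/2$. The strength condition gives $\frac1N\sum_j\|C_j^t\xi\|^2\ge\alpha^2\langle\xi,\zeta_t\rangle^2$ for all $\xi\in\mathcal X_t$. Therefore

$$F(x)\ge\frac{L\alpha^2}{12}\Big[(\beta_0-a)^2+\sum_{t=1}^T(\beta_t-\beta_{t-1})^2\Big]\ge\frac{L\alpha^2(\beta_T-a)^2}{12(T+1)}\ge2F(\tilde x).$$

In both cases, $F(x)-F^*\ge F(\tilde x)=\dfrac{LR^2\alpha^2}{96(T+1)^2}\ge\dfrac{196}{96}\,\epsilon$. □

Consider an execution with actions $\sigma_1,\sigma_2,\dots$. A *chain* of length $t$ is a sequence of samples $j_1,\dots,j_t$, evaluated in actions $k_1<\dots<k_t$, such that $\sigma_{k_i},\dots,\sigma_{k_{i+1}-1}$ conveys $h(j_i)$ to $h(j_{i+1})$ for each $i<t$. Its *word* is $v^1_{j_1}\otimes\dots\otimes v^t_{j_t}\in\mathcal X_t$. The empty chain has the word $1\in\mathcal X_0$.

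**Lemma 7.** *On the instance (5), the block $x_T$ of any output lies in the span of the words of chains of length $T$.*

*Proof:* Call a chain *known* to node $i$ after action $k$ if it is empty, or if $k_t\le k$ and $\sigma_{k_t},\dots,\sigma_k$ conveys $h(j_t)$ to $i$. Prefixes of known chains are known. We show by induction on $k$ that each memory lies in the span of the words of chains known to its node.

Suppose that $f_j$ is evaluated at a point $x$ in this span. Then $r_t=C_j^t(x_t-x_{t-1}\otimes u^t)$ is a combination of known words of length $t-1$. The gradient $\nabla f_j(x)$ is a combination of $x$, the empty word, the vectors $r_t$, and the vectors $r_t\otimes v_j^t$. The last of these are combinations of words of known chains extended by the present evaluation. Finally, a link passes the chains known to its sender on to its receiver. □

### E. A Lower Bound from Polling

Fix $j^\circ$ and $\mathcal C$ from Lemma 4. In this subsection, $o$ denotes $h(j^\circ)$.

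The main difficulty is that an algorithm need not route anything through $o$. It may run many local computations and later combine their non-orthogonal words. To handle this, we insert *checkpoint* layers that record where a chain has been. Separating the words by their checkpoints costs a factor $2N$ per checkpoint, and logarithmically many layers from Lemma 5 repay that factor.

**Lemma 8.** *Let $S\ge2000\Lambda\sqrt N$ and $\frac1{4\sqrt N}\le\delta\le1$, and suppose that $M:=M_o(\delta)>4\Lambda^2\Delta$. Then there is an instance of the form (5) on which every execution with gap at most $2\epsilon$ has price $\gtrsim\delta MS/\Lambda^2$.*

*Proof:* Set

$$M'=\frac M{2\Lambda},\qquad\ell=8\Lambda,\qquad q=\Big\lfloor\frac{\delta S}{476\Lambda}\Big\rfloor\ge1 .$$

We show that every execution of price at most $qM'$ has gap greater than $2\epsilon$.

*Step 1: the instance.* Let $\mathcal B$ consist of all sets that a schedule of price at most $M'$ polls from $h(j)$ to $h(j')$, for some $j,j'\in\mathcal C$. By Lemma 4, each member has $\pi_o\le M'+2\Lambda\Delta$. A union of at most $\Lambda$ members thus has $\pi_o\le M/2+2\Lambda^2\Delta<M$. Lemma 5 supplies a layer $(\mathcal H,u,(v_j))$ for $\mathcal B$, which we call the *hard* layer.

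The *checkpoint* layer has the space $\mathbb R\oplus\mathbb R^{\mathcal C}$, the unit vector $(1,0)$, and the vectors

$$c_j=\tfrac1{\sqrt2}\big(1,\ e_j-\mathbf 1/|\mathcal C|\big)\quad(j\in\mathcal C),\qquad c_j=0\quad(j\notin\mathcal C),$$

where $e_j$ is a standard basis vector. The mean of $c_j$ over $\mathcal C$ is $(1,0)/\sqrt2$ and $|\mathcal C|>N/2$, so this layer has strength $\frac12$. For $j\in\mathcal C$, the vectors $c_j^\#=\sqrt2\,(1/|\mathcal C|,e_j)$ satisfy

$$\langle c_j^\#,c_{j'}\rangle=\mathbb 1\{j=j'\},\qquad\|c_j^\#\|\le2 .$$

Take $2q+1$ checkpoint layers, numbered $0,\dots,2q$. Between checkpoints $i-1$ and $i$, place $\ell$ copies of the hard layer, which we call *segment $i$*. All layers have strength $\alpha=\delta/2$, and

$$T+1=2q(\ell+1)+2\le17q\Lambda\le\alpha S/14.$$

By Lemma 6, it remains to prove (6) for the output $x$.

*Step 2: separating the checkpoints.* Reorder the tensor factors so that the checkpoints come first. By Lemma 7,

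$$x_T=\sum_{\mathbf j\in\mathcal C^{2q+1}}c_{j_0}\otimes\dots\otimes c_{j_{2q}}\otimes\xi_{\mathbf j}.$$

Here $\xi_{\mathbf j}\in(\mathcal H^{\otimes\ell})^{\otimes2q}$ is a combination of the hard parts of the words whose checkpoint samples are $\mathbf j=(j_0,\dots,j_{2q})$. Contracting with $c^\#_{j_0}\otimes\dots\otimes c^\#_{j_{2q}}$ shows that $\|\xi_{\mathbf j}\|\le2^{2q+1}\|x_T\|$. With $\zeta=u^{\otimes2q\ell}$, we also have

$$|\langle x_T,\zeta_T\rangle|\le\sum_{\mathbf j}|\langle\xi_{\mathbf j},\zeta\rangle|.\tag{7}$$

*Step 3: cutting the execution into periods.* Split the actions into consecutive periods, closing a period as soon as its price exceeds $M'$. The total price is at most $qM'$, so there are at most $q$ periods. We add empty periods to have exactly $q$. A period with its last action removed has price at most $M'$.

Fix $\mathbf j$. Let $B_{i,r}\in\mathcal B$ be the set of samples that period $r$, with its last action removed, polls from $h(j_{i-1})$ to $h(j_i)$. The projector $Q_{i,r}:=P_{B_{i,r}}^{\otimes\ell}$ satisfies

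$$\|Q_{i,r}u^{\otimes\ell}\|^2\le2^{-\ell}.\tag{8}$$

Suppose that a chain with checkpoint samples $\mathbf j$ evaluates both checkpoints $i-1$ and $i$ in period $r$. Then all samples of its segment $i$ belong to $B_{i,r}$, so $Q_{i,r}$ fixes that segment of its word.

*Step 4: a projector that fixes all reachable words.* For $0\le i\le2q$ and $1\le r\le q+1$, define operators $\Pi_{i,r}$ on the segments $i+1,\dots,2q$. Set $\Pi_{i,q+1}=0$, and for $r\le q$ set $\Pi_{2q,r}=1$ and

$$\Pi_{i-1,r}=Q_{i,r}\otimes\Pi_{i,r}+(I-Q_{i,r})\otimes\Pi_{i,r+1}.\tag{9}$$

By induction, each $\Pi_{i,r}$ is an orthogonal projector.

Consider a chain with checkpoint samples $\mathbf j$. We claim that if its checkpoint $i$ is evaluated in period $r$ or later, then $\Pi_{i,r}$ fixes the part of its word in segments $i+1,\dots,2q$. This is trivial for $i=2q$. Assume it for $i$, and let checkpoint $i-1$ be evaluated in period $r$ or later. There are two cases.

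- Checkpoint $i$ is evaluated in period $r$. Then so is checkpoint $i-1$. Hence $Q_{i,r}$ fixes segment $i$, and $\Pi_{i,r}$ fixes the later segments.
- Checkpoint $i$ is evaluated after period $r$. Then both $\Pi_{i,r}$ and $\Pi_{i,r+1}$ fix the later segments.

In either case, (9) gives the claim for $i-1$. It follows that $\Pi_{0,1}\xi_{\mathbf j}=\xi_{\mathbf j}$.

Expanding (9) writes $\Pi_{0,1}$ as a sum of at most $2^{2q}$ tensor products. Each nonzero product has fewer than $q$ factors of the form $I-Q$, and hence at least $q$ factors of the form $Q$. By (8),

$$\|\Pi_{0,1}\zeta\|^2=\langle\zeta,\Pi_{0,1}\zeta\rangle\le2^{2q-\ell q},\qquad\text{so}\qquad|\langle\xi_{\mathbf j},\zeta\rangle|\le2^{q-4\Lambda q}\|\xi_{\mathbf j}\|.$$

*Step 5: conclusion.* Substitute the last bound into (7), and use $2N\le2^{\Lambda-4}$ and $2q+1\le3q$:

$$|\langle x_T,\zeta_T\rangle|\le(2N)^{2q+1}\,2^{q-4\Lambda q}\,\|x_T\|\le2^{-q(\Lambda+11)}\|x_T\|.$$

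Since $4\sqrt{T+1}\le4\sqrt{17q\Lambda}\le2^{q\Lambda+5}$, this proves (6). □

### F. Proof of Theorem 1

*Part (a).* We have $A_0U_0\le\kappa R^2/2$, so Lemma 3 gives $A_K\mathbb EU_K\le\kappa^2R^2$. By Jensen's inequality and the stopping rule,

$$\mathbb E[F(\widehat x)-F^*]\le\mathbb EU_K/\kappa\le\kappa R^2/A_K\le\epsilon.$$

While $\gamma_k=2^{-H-1}$, we have $LA_k\le4^{H+1}$, and $A_k$ grows by a factor of at least $1+2^{-H-1}$ per iteration. This stage lasts $\mathcal O(H2^H)$ iterations. Afterwards,

$$\sqrt{A_{k+1}}\ge(1+\gamma_k/2)\sqrt{A_k}=\sqrt{A_k}+\tfrac12(8000L)^{-1/2}.$$

Hence $K\lesssim H2^H+\sqrt\kappa\,S\lesssim\sqrt\Lambda\,S$.

An iteration makes $\mathcal O(2^{-r})$ calls of $G_r$ in expectation. For $r<H$, a call runs one poll twice and costs at most $2M_o(2^{-r})\le2^{r+1}\Xi$. By Lemma 1(c), a call of $G_H$ costs at most $\Lambda2^H\Xi$. The expected price of an iteration is therefore $\mathcal O(\Lambda\Xi)$. The initialization costs at most $\Lambda2^H\Xi\lesssim\Xi S$, and part (a) follows.

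*Part (b).* We first prove a lower bound of order $\Delta S$ by the two-party argument of [5], [6]. Let $A,A'$ attain $\Delta$, and set $q=\lfloor S/100\rfloor$. Use $T=2q$ layers with $\mathcal H=\mathbb R$ and $u=1$. Take $v_j=\mathbb 1\{j\in A\}$ in odd layers and $v_j=\mathbb 1\{j\in A'\}$ in even layers.

These layers have strength $\alpha=1/\sqrt5$, and $T+1\le\alpha S/14$. A nonzero word of length $T$ requires $q$ disjoint runs of actions, each conveying a host of $A$ to a host of $A'$. If the price is below $q\Delta$, then $x_T=0$ by Lemma 7, and the gap exceeds $2\epsilon$ by Lemma 6.

Now let $o=h(j^\circ)$. By (2), some admissible $\delta$ satisfies $\delta M_o(\delta)\ge\Xi/2$. If $M_o(\delta)>4\Lambda^2\Delta$, Lemma 8 proves (b). Otherwise $\Delta\ge\Xi/(8\Lambda^2)$, and the two-party bound proves (b).

Finally, by Markov's inequality, an algorithm with expected gap at most $\epsilon$ has gap at most $2\epsilon$ with probability at least $\frac12$. Its expected price on this instance is therefore $\gtrsim\Xi S/\Lambda^2$. □

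### G. Proofs of the Corollaries

*Proof of Corollary 1:* Fix any $o$ and any $r$ with $\phi:=\phi_o(r)>0$. A schedule with fewer than $r$ actions polls no node at round-trip distance $r$ or more. By Lemma 1(b), $M_o(\sqrt\phi/2)\ge r$.

For $\delta=1/(2\sqrt N)$, the same lemma shows that each sample is polled with probability at least $\frac34$. An action evaluates at most $n$ samples, so $M_o(\delta)\ge3m/4$. Together, these bounds give $\Xi\gtrsim\rho+\sqrt{m/n}$.

Conversely, let $o$ attain $\rho$, and fix $\delta$. Ignore the nodes at round-trip distance $2\rho/\delta$ or more, which form a fraction at most $\delta^2/4$. Every other node draws $b=\lceil2/(n\delta^2)\rceil$ of its samples independently and uniformly, and gives each draw the weight $1/(nb)$.

Relative to $\frac1N\sum_jg_j^2$, the squared bias is at most $\delta^2/4$ by Cauchy–Schwarz, and the variance is at most $1/(nb)\le\delta^2/2$. The price is at most $4\rho/\delta+b$. Hence

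$$\delta M_o(\delta)\le4\rho+1+\frac2{n\delta}\le4\rho+1+8\sqrt{m/n}.$$

The claim follows because $\rho\ge1$. □

*Proof of Corollary 2:* For $\delta=1/(2\sqrt n)$, Lemma 1(b) shows that each node is polled with probability at least $\frac34$. Hence $M_o(\delta)\ge\frac34(n-1)$ and $\Xi\gtrsim\sqrt n$.

Averaging the exact local means of $b=\lceil\delta^{-2}\rceil$ independent uniform nodes is $\delta$-accurate. Along shortest-path trees, this takes at most $2\min\{n,b\operatorname{diam}(\mathcal G)\}$ messages, which gives the general upper bound.

On the torus, we may assume $b\le n$, since $2n$ messages poll every node. Put $t=\lceil\sqrt{n/b}\,\rceil$. Take the column of the root, every $t$-th row, and, for each chosen node, the northward path through it between two consecutive selected rows. This subgraph is strongly connected and has $\mathcal O(n/t+\sqrt n+bt)=\mathcal O(\sqrt{nb})$ links. A poll uses each link at most twice, so $\delta M_o(\delta)\lesssim\sqrt n$. □

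*Proof of Corollary 3:* We adapt the directed Steiner tree example of Zosin and Khuller [23]. Let $N=b^2$ with $b\ge4$. The network has $N$ hosts with one sample each, a hub $o$, a relay $[X]$ for each $b$-subset $X\subset[N]$, and two relays $[Y],[Y]'$ for each $(b+1)$-subset $Y$. Evaluations are free, and the links are as follows.

| Link | Price per message |
|---|---|
| $o\to j$ and $[Y]\to[Y]'$ | $1$ |
| $o\to[X]$ | $b$ |
| $[X]\to[Y]$ for $X\subset Y$; $\ [Y]'\to j$ for $j\in Y$; $\ j\to o$ | $0$ |

A paid link into $[X]$ accounts for the $b$ hosts in $X$. Each further paid link $[Y]\to[Y]'$ reached through $[X]$ adds at most one host, as does each link $o\to j$. A root other than the hub contributes at most $b+1$ hosts for free. Thus a schedule of price $M$ polls at most $M+b+1$ samples from any root. Lemma 1(b) with $\delta=1/(2\sqrt N)$ now gives $\Xi\gtrsim\sqrt N$.

Assign the load $S\sqrt b/N$ to each link $o\to j$, the load $S\big/\big(\sqrt b\binom{N-1}b\big)$ to each other paid link, and the load $S$ to each free link. The total price is

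$$S\sqrt b+\frac S{\sqrt b}\Big(\frac{bN}{N-b}+\frac N{b+1}\Big)\le4S\sqrt b=4N^{1/4}S.$$

Consider a cut directed from $U$ to its complement, with at least $s$ hosts on each side. If $o\notin U$, a free link into $o$ crosses it with load $S$.

If $o\in U$, the direct links contribute at least $sS\sqrt b/N$. For a host $j\notin U$, the $\binom{N-1}b$ paths

$$o\to[X]\to[X\cup\{j\}]\to[X\cup\{j\}]'\to j,\qquad j\notin X,$$

are link-disjoint and contribute a further $S/\sqrt b$. The sum of the two contributions is at least $2S\sqrt{s/N}$. □

## V. Conclusions

We have shown that the polling number $\Xi$ determines the cost of decentralized smooth convex finite-sum optimization on every architecture, up to powers of $\log N$. Near-optimal algorithms and lower bounds for a new network or resource can therefore be obtained by studying the estimation of a scalar mean. In the model of [1], this gives the optimal iteration complexity on each directed graph and locates the threshold for topology independence at $m\approx n\rho(\mathcal G)^2$.

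The result has the following limits. The upper and lower bounds differ by a factor of order $\log^{7/2}N$, and they apply when $\epsilon\lesssim LR^2/(N\log^2N)$. The lower bound is proved for span algorithms, in a dimension that may be exponential in $S$. The algorithm assumes that the architecture is known, and the offline work of finding cheap polls is not charged.
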